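\documentclass{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Cut}{Cut}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\deft}[1]{\textbf{\boldmath #1}}
\newcommand{\keybox}[1]{\begin{center}\fbox{\begin{minipage}{.93\textwidth}\bfseries\itshape\boldmath #1\end{minipage}}\end{center}}

\title{Approximating the optimal\\ order preserving hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

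\begin{document}
\maketitle

\begin{abstract}
A hierarchical clustering of a strict poset is order preserving if, at every level, the order
descends to the clusters. Bakkelund proposed to judge such a clustering by the distance from its
ultrametric to the input dissimilarity, and gave an agglomerative method with no guarantee on this
distance. We study the problem of finding the best fit among \emph{all} order preserving
hierarchies.

We show that the approximability is governed by the largest number $\mu$ of mutually incomparable
two-element chains in the poset. For total error and for number of disagreements, we give a
polynomial time algorithm with ratio $O(\log^3\mu)$, whatever the number of elements. For every
$1\le p<\infty$, we obtain the ratio $O(\log^{3/p}\omega)$ in the $p$-norm on posets of width
$\omega$. Conversely, minimum feedback arc set reduces to the problem on disjoint two-element
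chains. Under the Unique Games Conjecture this yields a complete classification for the first two
objectives: a hereditary class of posets admits a constant ratio if and only if $\mu$ is bounded on
the class.

The main tool is a rounding theorem for acyclic partitioning that charges every cut to a decrease
in $\mu$. It also gives an $O(\log^3 r)$-approximation for the minimisation form of the maximum
weight trace problem on $r$ sequences of arbitrary lengths.
\end{abstract}

\begin{center}
\begin{minipage}{.88\textwidth}
\textbf{Keywords} Hierarchical clustering $\cdot$ Order preserving clustering $\cdot$
Ultrametric fitting $\cdot$ Acyclic partition $\cdot$ Feedback arc set $\cdot$
Approximation algorithms
\end{minipage}
\end{center}

\section{Introduction}

Data to be clustered often comes with an order: machine parts contain other parts, and events follow
other events. \citet{Bakkelund2020} developed a theory of hierarchical clustering that respects such
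an order, in the sense that $x<y$ forces the cluster of $x$ to lie strictly below the cluster of $y$.
The hierarchies are then partial dendrograms. They can be completed to ultrametrics, and the better
hierarchy is the one whose ultrametric is closer to the given dissimilarity.

The theory says what a good solution is, but leaves open whether one can be found. In this paper we
give algorithms whose fit is provably close to the best possible, and we determine, for total error,
on which hereditary classes of posets a constant factor is attainable.

\subsection{Motivating use case}

One application suggested by \citet{Bakkelund2020} is the alignment of time series. A family of $r$
series is a disjoint union of $r$ chains, and an order preserving clustering matches events across
the series without reordering any of them. Typically $r$ is moderate while the series are long, so we
want a guarantee that does not deteriorate with their length. Agglomeration offers no such guarantee,
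even for $r=2$.

\begin{example}
Take two chains $a_1<\dots<a_N$ and $b_1<\dots<b_N$ with $N\ge2$. Let $d(a_i,b_i)=2$ for all $i$,
let $d(a_1,b_N)=1$, and give all other pairs dissimilarity $3$. Single, average and complete linkage
all begin by merging $a_1$ with $b_N$. The clusters then form a chain, so the process stops. If the
remaining distances are completed to $K$, the total error is at least $N|K-2|+N|K-3|\ge N$.
Merging each $a_i$ with $b_i$ at level $2$, and completing at level $3$, gives total error $2$.
\end{example}

\subsection{Problem overview}

We are given a strict poset $(X,<)$ with $n$ elements and a dissimilarity $d$. We seek an ultrametric
$u$ minimising $\norm{u-d}_p$ among all completions of order preserving partial dendrograms. Here
$p=1$ is the total error and $p=0$ is the number of disagreements. \citet{Bakkelund2020} minimises over
the hierarchies that a linkage function can produce by resolving ties, with a prescribed gap
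$\varepsilon$ between the last merge and the completion level. We minimise over all hierarchies and
all $\varepsilon>0$, so our guarantees hold in particular against his optimum.

Keeping comparable elements apart is not enough. If $a<b$ and $c<e$, the clusters $\{a,e\}$ and
$\{b,c\}$ are antichains, but each lies below the other. Such cycles may pass through any number of
clusters, which ties the problem to feedback sets in directed graphs.

\subsection{Outline of our method and contributions}

Let $\mu$ be the largest number of mutually incomparable two-element chains in $(X,<)$. It is at most
the width $\omega$, and may be far smaller: interval orders have $\mu\le1$ and arbitrary width. Our
main result is Theorem~\ref{thm:main}:

\keybox{For $p\in\{0,1\}$, the optimal order preserving hierarchical clustering can be approximated
in polynomial time within a factor $O(\min\{\log^3\mu,\ \log n\log\log n\})$.
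For $1\le p<\infty$, it can be approximated within a factor $O(\log^{3/p}\omega)$.}

The exponent of the running time does not depend on $\mu$ or $\omega$, and the algorithm never
computes $\mu$.

We first reduce to a flat problem: find an order preserving partition that separates as little
similarity as possible. The standard way of rounding its linear relaxation cuts off a ball and
recurses. On long time series this recursion has depth $\log n$, and a pair can be charged at every
level. We measure progress by $\mu$ instead. If two sets $U_1$ and $U_2$ are closed upwards, there are
no comparabilities between $U_1\setminus U_2$ and $U_2\setminus U_1$, so one of the two has at most
half the original value of $\mu$. The difficulty is to find such a pair of cuts that is cheap relative
to the weight on which it makes progress. We show that a failed attempt exposes a larger flow in a
slightly larger region, and that this can only happen $O(\log\mu)$ times in succession.

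\subsubsection{Summary of contributions}

Besides the main result, we obtain the following.
\begin{itemize}
\item A rounding theorem for order preserving partitions whose loss depends on $\mu$ alone
(Theorem~\ref{thm:rounding}).
\item Consequences for multiple sequence alignment and for directed feedback vertex set
(Corollaries~\ref{cor:trace} and~\ref{cor:fvs}).
\item Reductions to and from minimum feedback arc set that lose only constant factors
(Theorems~\ref{thm:laminar}, \ref{thm:main} and~\ref{thm:hard}).
\item A classification of the hereditary classes of posets that admit a constant ratio
(Theorem~\ref{thm:dichotomy}).
\end{itemize}

\subsection{Related work}

\subsubsection{Order preserving clustering and ultrametric fitting}

The model is that of \citet{Bakkelund2020}. A later paper \citep{Bakkelund2021} obtains an
$O(\log^{3/2}n)$-approximation for a different, Dasgupta-type objective, in which the order is
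non-strict and is traded against similarity. We know of no earlier guarantee for ultrametric fitting
under a strict order.

Without an order, constant ratios are known for $p=1$ \citep{CohenAddad2021,An2025} and for $p=0$
\citep{CohenAddad2022,CharikarGao2024,An2025}, and \citet{AilonCharikar2011} treat all $p$. We use
these algorithms as subroutines. Pairwise cannot-link constraints admit constant ratios in correlation
clustering \citep{vanZuylen2009,Azizeddin2026}; by Theorem~\ref{thm:hard}, order constraints are as
hard as feedback arc set.

\subsubsection{Feedback sets and directed decompositions}

Our flat problem is a case of the subset feedback edge set problem. For this, \citet{Even1998},
building on \citet{Seymour1995}, give ratios $O(\log n\log\log n)$ and $O(\log^2 t)$, where $t$ is the
number of special vertices and edges. Both grow with the length of the time series. Bounds that do not
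grow with $n$ are known in some other settings, with linear dependence on the parameter.
\citet{Gupta2024} approximate feedback vertex set within $2\alpha$, in time $n^{O(\alpha^2)}$, on
digraphs of independence number $\alpha$. \citet{AnFiltser2026} give directed low diameter
decompositions with loss linear in the pathwidth, and discuss the obstacle posed by the recursion
depth.

Excluding an induced matching was used by \citet{ChekuriMadan2017}, who give a $2$-approximation in
time $n^{O(t)}$ for undirected multicut when the demand graph has no induced matching of size $t$.
Lemmas~\ref{lem:separate} and~\ref{lem:groups} use region growing in the tradition of
\citet{Garg1996} and \citet{Seymour1995}. For undirected multicut, \citet{SteurerVishnoi2009} also
replace $n$ by the size of a largest feasible cluster.

\subsubsection{Sequence alignment}

\citet{Kececioglu1993} introduced the maximum weight trace problem, which asks for a multiple
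alignment realising a heaviest set of given matches. On disjoint chains, our linear relaxation is
essentially the one given by the mixed cycle inequalities of \citet{Reinert1997}.

\subsection{Organisation of the remainder of this paper}

Section~\ref{sec:background} fixes notation and lists the results we rely on.
Section~\ref{sec:rounding} proves the rounding theorem, and Section~\ref{sec:cuts} turns it into
algorithms for the flat problem. Section~\ref{sec:fitting} proves the main result.
Section~\ref{sec:hardness} contains the lower bound and the classification, and
Section~\ref{sec:summary} sums up.

\section{Background}\label{sec:background}

All sets are finite, and sums over pairs run over unordered pairs of distinct elements. Inside
$O(\cdot)$, every logarithm is taken to be at least $1$.

\subsection{Regular partitions}

A partition of a strict poset $(X,<)$ is \deft{regular} if its blocks can be listed so that, whenever
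$x<y$, the block of $x$ comes strictly before the block of $y$. These are the partitions with an order
preserving quotient map \citep[\S4]{Bakkelund2020}. Writing $\sim$ for membership of the same block, a
partition is regular if and only if it has no \deft{cyclic fence}
\[
x_1<y_1\sim x_2<y_2\sim\dots\sim x_r<y_r\sim x_1,\qquad r\ge1 .
\]
Hence the blocks of a regular partition are antichains, and its refinements are regular. The
\deft{width} $\omega$ is the size of a largest antichain. A subset $U$ of $S\subseteq X$ is an
\deft{up-set} of $S$ if $x\in U$, $y\in S$ and $x<y$ imply $y\in U$.

\begin{definition}
An \deft{induced matching} of size $k$ in $S\subseteq X$ is a sequence of pairs
$(x_1,y_1),\dots,(x_k,y_k)$ in $S$ such that $x_i<y_j$ if and only if $i=j$. We let $\mu(S)$ be the
largest size of an induced matching in $S$, and write $\mu=\mu(X)$.
\end{definition}

By transitivity, an induced matching is the same as $k$ mutually incomparable two-element chains. Thus
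$\mu\le\omega$, and $\mu\le1$ characterises the interval orders \citep{Fishburn1970}. If $P$ and $P'$
are disjoint subsets of $S$ with no comparabilities between them, then
\begin{equation}\label{eq:superadditive}
\mu(P)+\mu(P')\le\mu(S).
\end{equation}

\subsection{Order preserving ultrametrics}

Let $n=|X|\ge2$. A \deft{dissimilarity} is a symmetric function on $X\times X$ that is zero on the
diagonal and positive elsewhere. It is an \deft{ultrametric} if
$u(x,z)\le\max\{u(x,y),u(y,z)\}$ for all $x,y,z$. For an ultrametric $u$, the relation
$u(x,y)<\diam u$ is an equivalence, and we denote its partition by $\Top(u)$.

\begin{definition}
An ultrametric $u$ on $(X,<)$ is \deft{order preserving} if $\Top(u)$ is regular.
\end{definition}

The lower levels of the dendrogram refine $\Top(u)$, so they are then regular too. The order
preserving ultrametrics are therefore exactly the completions, with some $\varepsilon>0$, of partial
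dendrograms of regular partitions in the sense of \citet[\S5]{Bakkelund2020}.

Fix $p\in\{0\}\cup[1,\infty)$ and put $\bar p=\max\{p,1\}$. Let $\varphi(t)=t^p$ for $t>0$ and
$\varphi(t)=0$ for $t\le0$, and define
\[
\err(u,d)=\sum_{\{x,y\}}\varphi\big(|u(x,y)-d(x,y)|\big),\qquad \norm{u-d}_p=\err(u,d)^{1/\bar p}.
\]
The latter satisfies the triangle inequality. An algorithm for \deft{order preserving fitting} has
\deft{ratio} $\rho$ if it returns an order preserving $u$ with $\norm{u-d}_p\le\rho\norm{u^*-d}_p$ for
every order preserving $u^*$. Inputs are rational. For non-integer $p$, rounding the powers to rationals
affects only the constants.

\subsection{Results from the literature}

A \deft{feedback arc set} of a digraph is a set of arcs meeting every directed cycle. We use the
following facts.
\begin{description}
\item[K1.] For the empty order and $p\in\{0,1\}$, fitting has a polynomial time algorithm with
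constant ratio \citep{CohenAddad2021,CohenAddad2022,An2025}.
\item[K2.] For the empty order and $1\le p<\infty$, fitting has a polynomial time algorithm with ratio
$O((\log n\log\log n)^{1/p})$ \citep{AilonCharikar2011}.
\item[K3.] Minimum weight feedback arc set on $N$ vertices has a polynomial time algorithm with ratio
$O(\log N\log\log N)$ \citep{Seymour1995,Even1998}.
\item[K4.] Under the Unique Games Conjecture, it is NP-hard to approximate minimum feedback arc set
within any constant \citep{Guruswami2011,Svensson2013}.
\end{description}
The outputs in K1 and K2 may be assumed positive off the diagonal, since raising smaller values to the
least positive value of $d$ does not increase the error.

\section{Rounding fractional partitions}\label{sec:rounding}

In this section we define the flat problem and prove the rounding theorem on which everything else
rests.

\subsection{Order preserving cuts}

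Let $(V,<)$ be a strict poset with a \deft{capacity} $c(x,y)\ge0$ on each unordered pair. For a
partition $Q$, let $c(Q)$ be the total capacity of the pairs that $Q$ separates. The
\deft{order preserving cut problem} is to minimise $c(Q)$ over the regular partitions.

\begin{definition}
A \deft{fractional partition} is a pseudometric $\ell$ on $V$ such that
\[
\ell(y_1,x_2)+\ell(y_2,x_3)+\dots+\ell(y_r,x_1)\ge1
\qquad\text{whenever } r\ge1 \text{ and } x_1<y_1,\ \dots,\ x_r<y_r .
\]
Its \deft{volume} is $\vol(\ell)=\sum_{\{x,y\}}c(x,y)\ell(x,y)$.
\end{definition}

A regular partition $Q$ gives a $0/1$-valued fractional partition of volume $c(Q)$. A violated
constraint can be found by a shortest path computation, so a fractional partition of minimum volume can
be computed in polynomial time.

For an integer $k\ge2$, we set
\begin{equation}\label{eq:parameters}
L=\lceil\log_2k\rceil+2,\qquad m=\frac1{8L},\qquad \delta=\frac1{960L^2}.
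\end{equation}

\begin{theorem}\label{thm:rounding}
Let $k\ge\max\{2,\mu(V)\}$, let $\ell$ be a fractional partition, and let $\mathcal G$ be a partition
of $V$ into \deft{groups} of $\ell$-diameter at most $\delta$. Then a regular partition $Q$ with
\[
c(Q)\le c(\mathcal G)+O(L^3)\vol(\ell)
\]
can be found in deterministic polynomial time.
\end{theorem}

The proof takes up the rest of the section. The term $c(\mathcal G)$ pays for all pairs in different
groups, so from now on we set their capacities to zero.

Define a digraph $G$ on $V$ with two kinds of arcs. For distinct $x,y$ in the same group there is a
\deft{link} $(x,y)$, of length $\ell(x,y)$ and capacity $c(x,y)$. For $x<y$ there is an
\deft{order arc} $(x,y)$, of length $0$ and infinite capacity. Links come in opposite pairs, and every
arc has length at most $\delta$. Give each vertex the \deft{weight}
$w(x)=\sum_yc(x,y)\ell(x,y)$, so that $w(V)\le2\vol(\ell)$, and define the \deft{potential} of
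$S\subseteq V$ by
\[
\Psi(S)=w(S)\ln\big(1+\mu(S)\big).
\]

A \deft{split} of $S$ is an ordered partition of $S$ in which no order arc leads to an earlier part.
Its \deft{cost} is the capacity of the pairs it separates, and its \deft{gain} is
$\Psi(S)-\sum_P\Psi(P)$, summed over the parts. Since $\mu$ is monotone, the gain is non-negative, and
for any one part $P$ it is at least
\begin{equation}\label{eq:gain}
w(P)\ln\frac{1+\mu(S)}{1+\mu(P)}.
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
Suppose that $G[S]$ is strongly connected and contains an order arc. Then we can find, in polynomial
time, a split of $S$ into at least two non-empty parts whose cost is at most $700/\delta$ times its
gain.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rounding} from Lemma~\ref{lem:split}]
Start with the single part $V$. As long as some part $S$ is not an antichain, replace it by a split. If
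$G[S]$ is not strongly connected, use its strong components in topological order. This costs nothing,
because links come in opposite pairs. Otherwise use Lemma~\ref{lem:split}.

After fewer than $|V|$ steps all parts are antichains. No order arc leads to an earlier part, so the
partition is regular. The gains telescope, and the total cost is at most
$(700/\delta)\Psi(V)=O(L^3)\vol(\ell)$.
\end{proof}

\subsection{Consequences of having no large induced matching}

Fix $S$ as in Lemma~\ref{lem:split}, and let $\dist$ denote directed distance in $G[S]$. For sets,
$\dist(A,B)$ is the least distance from a vertex of $A$ to a vertex of $B$. We record three facts.
\begin{description}
\item[F1.] A closed walk containing an order arc has length at least $1$.
\item[F2.] If a walk contains no order arc, the distance from its first to its last vertex is at most
$\delta$. In particular, a shortest path of length greater than $\delta$ contains an order arc.
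\item[F3.] For every $v\in S$ there is an order arc $(a,b)$ with $\dist(v,a)\le\delta$.
\end{description}
F1 follows from the definition of a fractional partition and the triangle inequality. F2 holds because
such a walk stays within one group. For F3, take the first order arc on a walk from $v$ through some
order arc.

\begin{lemma}[Covering]\label{lem:cover}
Let $T$ be a relation on $S$, and write $xRy$ if $x<z$ and $zTy$ for some $z\in S$. Every
$A\subseteq S$ has a subset of size at most $k$ with the same set of $R$-successors as $A$. The same
holds for $R$-predecessors.
\end{lemma}

\begin{proof}
Discard elements greedily to obtain a minimal subset $\{x_1,\dots,x_r\}$ with the same successors. Each
$x_i$ has a successor $y_i$ that it shares with no other $x_j$. Choose $z_i$ with $x_i<z_i$ and
$z_iTy_i$. If $x_j<z_i$, then $x_jRy_i$, so $j=i$. Hence the pairs $(x_i,z_i)$ form an induced matching,
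and $r\le k$.

For predecessors, take a minimal subset $\{y_1,\dots,y_r\}$, a private predecessor $x_i$ of each $y_i$,
and $z_i$ as before. If $x_i<z_j$, then $x_iRy_j$, so again $j=i$.
\end{proof}

\begin{lemma}\label{lem:roots}
There are $t,t'\in S$ such that no $v$ satisfies both $\dist(t,v)\le4m$ and $\dist(t',v)\le4m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cover} with $T$ the identity, there is a set $B$ of at most $k$ vertices such that
every tail of an order arc has an order arc into $B$. Suppose the lemma fails. Then any two vertices can
be replaced by one that is within distance $4m$ from both. Pairing up the elements of $B$ in
$\lceil\log_2k\rceil$ rounds gives a vertex $z$ with $\dist(b,z)\le4mL=1/2$ for all $b\in B$. By F3 we
can walk from $z$ to the tail of an order arc, along an order arc into $B$, and back to $z$, with total
length at most $1/2+\delta$. This contradicts F1.
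\end{proof}

\begin{lemma}[Separation]\label{lem:separate}
Let $(a_\gamma,b_\gamma)$, $\gamma\in\Gamma$, be order arcs of $G[S]$, not necessarily distinct, and let
$\nu$ be a probability measure on $\Gamma$. We can find in polynomial time
$\mathcal A,\mathcal B\subseteq\Gamma$, each of measure at least $1/16$, such that
\[
\dist(b_\gamma,a_{\gamma'})>2m\qquad\text{for all }\gamma\in\mathcal A,\ \gamma'\in\mathcal B .
\]
\end{lemma}

\begin{proof}
Draw an arrow $\gamma\to\gamma'$ if $a_\gamma<z$ and $\dist(z,a_{\gamma'})\le2m$ for some $z\in S$. It
suffices to find two sets of measure at least $1/16$ with no arrow from the first to the second. By
Lemma~\ref{lem:cover}, the out-neighbours of any subset of $\Gamma$ are those of at most $k$ of its
members, and likewise for in-neighbours. By F1 there is no closed walk of at most $2(L+1)$ arrows, since
$4m(L+1)<1$.

Start with $Z=\Gamma$ and $\mathcal A=\mathcal B=\emptyset$. We maintain that $\mathcal A$ and
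$\mathcal B$ are disjoint from $Z$, that there is no arrow from $\mathcal A$ to $Z$ or from $Z$ to
$\mathcal B$, and that
\[
1-\nu(Z)\le2\nu(\mathcal A)+2\nu(\mathcal B).
\]
While $\nu(Z)\ge3/4$, do the following. Let $Z^+$ consist of the elements of $Z$ whose out-neighbours in
$Z$ have measure at most $1/(4k)$, and define $Z^-$ likewise for in-neighbours. The out-neighbours of
$Z^+$ in $Z$ have total measure at most $1/4$. So if $\nu(Z^+)\ge1/4$, we may return $Z^+$ together with
the elements of $Z$ that are not among these out-neighbours. The case $\nu(Z^-)\ge1/4$ is symmetric.

Otherwise, pick $\zeta\in Z\setminus(Z^+\cup Z^-)$. Let $O_i$ be the set reached from $\zeta$ by walks
within $Z$ of between $1$ and $i$ arrows, and let $I_i$ be the corresponding set for the reversed arrows.
The sets $O_{L+1}$ and $I_{L+1}$ are disjoint, so one of them has measure at most $\nu(Z)/2$. Say it is
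$O_{L+1}$. Since $\nu(O_1)>1/(4k)$ and $2^L\ge4k$, some $i\le L$ satisfies $\nu(O_{i+1})\le2\nu(O_i)$.
Add $O_i$ to $\mathcal A$ and remove $O_{i+1}$ from $Z$. In the other case, do the same with $I_i$,
$I_{i+1}$ and $\mathcal B$. The invariants are preserved, and $Z$ shrinks.

When the loop ends, $3/8\le\nu(Z)<3/4$. So one of $\mathcal A$ and $\mathcal B$ has measure at least
$1/16$, and we return $(\mathcal A,Z)$ or $(Z,\mathcal B)$ accordingly.
\end{proof}

\subsection{Proof of the splitting lemma}

\subsubsection{Windows and flows}

Take $t,t'$ from Lemma~\ref{lem:roots} and put $f(v)=\dist(t,v)$. Along any arc $f$ increases by at most
$\delta$, and along an order arc it does not increase. The sets $\{im\le f<(i+1)m\}$, for integers $i$,
are called \deft{slabs}. Choose a non-empty slab $Y=\{s\le f<s+m\}$ of maximum weight $\Lambda$, and
define the \deft{windows}
\[
W_j=\{\,s-2jm\le f<s+m+2jm\,\},\qquad j\ge0 .
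\]
Then $W_0=Y$ and $w(W_j)\le(4j+1)\Lambda$.

A \deft{flow} is a weighted family of simple paths that respects the capacities, and its \deft{value} is
the sum of the weights. For $1\le j\le10L$, a \deft{$j$-flow} is a flow in $G[W_j]$ from a set $A$ to a
set $B$ with
\[
\dist(A,B)\ge m-6(j-1)\delta .
\]
The right hand side is at least $m/2$ by \eqref{eq:parameters}. If a $j$-flow has value $F$, summing the
lengths of its paths gives $Fm/2\le w(W_j)$, that is,
\begin{equation}\label{eq:flowbound}
F\le16L(4j+1)\Lambda .
\end{equation}

For $A,B\subseteq M\subseteq S$ with $\dist(A,B)>0$, let $\Cut_M(A,B)$ be a set $U$ with
$A\subseteq U\subseteq M\setminus B$ that minimises the capacity of the arcs leaving it in $G[M]$. We
call this minimum the capacity of the cut. It is finite, as the candidate
$\{v\in M:\dist(A,v)=0\}$ shows. Hence $U$ is an up-set of $M$, and its capacity is that of the pairs
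between $U$ and $M\setminus U$. By the max-flow min-cut theorem, we can compute $U$ together with a flow
of the same value in $G[M]$, on polynomially many paths, each meeting $A$ only in its first vertex and
$B$ only in its last.

\subsubsection{The stages}

We proceed in stages $j=0,1,\dots$. A stage $j\ge1$ receives a $j$-flow of value $F_j$. Each stage
computes at most four cuts and compares their capacities with the threshold
\[
\tau_0=\Lambda/k^2,\qquad \tau_j=\tfrac32F_j\quad(j\ge1).
\]
We shall see that the flow belonging to each of these cuts is a $(j+1)$-flow. If a capacity exceeds
$\tau_j$, we abandon the stage and pass this flow to stage $j+1$. Otherwise the stage \deft{succeeds}
and produces the split.

Some stage $j<10L$ succeeds. If not, we would obtain a $10L$-flow of value greater than
$(3/2)^{10L-1}\Lambda/k^2$. As $(3/2)^{10}>56$ and $k^2\le4^{L-2}$, this is at least
$16\cdot\frac23\cdot14^L\Lambda$. For $L\ge3$ we have $\frac23\cdot14^L\ge L(40L+1)$, so
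\eqref{eq:flowbound} would be violated.

Every stage begins by isolating its window. Write $W_j=\{s_1\le f<s_2\}$ and compute
\[
U^-=\Cut_S\big(\{f<s_1-m\},\{f\ge s_1\}\big),\qquad
U^+=\Cut_S\big(\{f<s_2\},\{f\ge s_2+m\}\big).
\]
In both cuts the two given sets are at distance at least $m$. The paths of the first flow satisfy
$s_1-m-\delta\le f\le s_1+\delta$, and those of the second satisfy $s_2-\delta\le f\le s_2+m+\delta$. So
both are $(j+1)$-flows. We have $U^-\subseteq U^+$, and the set $M=U^+\setminus U^-$ satisfies
\[
W_j\subseteq M\subseteq\{s_1-m\le f<s_2+m\}\subseteq W_{j+1}.
\]
The remaining cuts of the stage are taken in $G[M]$. The split consists of $S\setminus U^+$, then the
parts into which these cuts divide $M$, and finally $U^-$. The parts of $M$ are listed by the number of
cuts containing them. Since all the cuts are up-sets, this is a split, and its cost is at most the sum of
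their capacities.

\subsubsection{Stage zero}

Here $M\subseteq\{s-m\le f<s+2m\}$. We find a non-empty part $P$ with $w(P)\ge\Lambda/k$, and an order
arc $(a,b)$ such that
\begin{equation}\label{eq:parallel}
\text{no } v\in P \text{ satisfies } a<v \text{ or } v<b .
\end{equation}

Suppose first that $s\le2m$. Take $P=M\supseteq Y$, so that $f<4m$ on $P$. By F3, choose $(a,b)$ with
$\dist(t',a)\le\delta$. Let $v\in P$. If $a<v$, then $v$ is within distance $4m$ from both $t$ and $t'$.
If $v<b$, the same is true of $b$. Both contradict Lemma~\ref{lem:roots}.

Now suppose that $s\ge3m$. For each $y\in Y$, a shortest path from $t$ to $y$ contains an order arc by
F2. If $(q,z)$ is the last one, then $\dist(z,y)\le\delta$ and $s-\delta\le f(q)<s+m$. Apply
Lemma~\ref{lem:cover} to the set of these tails $q$, with $T$ the relation $\dist\le\delta$. We obtain
one such $q$ and a non-empty $Y_q\subseteq Y$ with $w(Y_q)\ge\Lambda/k$ and $\dist(q,y)\le\delta$ for
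all $y\in Y_q$. Let
\[
P=\Cut_M\big(Y_q,\{v\in M:\dist(q,v)\ge m+\delta\}\big).
\]
The two sets are at distance at least $m$, so the flow is a $1$-flow.

On a shortest path from $t$ to $q$, the vertices with $s-2m\le f<s-m$ span a length of at least
$m-2\delta>\delta$. By F2 this portion contains an order arc $(a,b)$, and $\dist(b,q)<3m$. Let $v\in P$.
If $a<v$, then $f(v)<s-m$, contrary to $v\in M$. If $v<b$, there is a closed walk through $q$, $v$ and
$b$ that contains an order arc and has length less than $4m+\delta$, contrary to F1.

In both cases \eqref{eq:parallel} holds, so $(a,b)$ extends every induced matching of $P$. Thus
$\mu(P)\le\mu(S)-1$, and in particular $P\ne S$. By \eqref{eq:gain}, the gain is at least
\[
\frac\Lambda k\ln\Big(1+\frac1k\Big)\ge\frac{\Lambda}{k(k+1)}\ge\frac{\Lambda}{2k^2}.
\]
If the stage succeeds, the cost is at most $3\Lambda/k^2$, which is at most $6$ times the gain.

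\subsubsection{The later stages}

Let the given $j$-flow have value $F>0$ and run from $A$ to $B$. We may take $A$ and $B$ to be the sets
of first and last vertices of its paths. The flow lies in $G[M]$. Compute
\[
U_1=\Cut_M\big(\{v\in M:\dist(A,v)\le3\delta\},\ \{v\in M:\dist(v,B)\le3\delta\}\big).
\]
The distance between the two sets is at least $\dist(A,B)-6\delta$, so the flow belonging to $U_1$ is a
$(j+1)$-flow. Suppose that the capacity is at most $3F/2$. Every path of the given flow leaves $U_1$ at
least once. Hence the family $\Gamma$ of paths that leave it exactly once carries value at least $F/2$.
Such a path consists of an initial part inside $U_1$ and a final part outside.

Let $\gamma\in\Gamma$ leave $U_1$ by the arc $(x,y)$. Then $\dist(A,y)>3\delta$ and
$\dist(x,B)>3\delta$. We select two segments of $\gamma$.
\begin{itemize}
\item Let $\gamma^-$ be the shortest segment that ends at $y$ and has length at least $\delta$. It exists
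since $\dist(A,y)>3\delta$, and its length is less than $2\delta$.
\item Since $\dist(y,B)>2\delta$, the part of $\gamma$ after $y$ contains an order arc. Let
$(a_\gamma,b_\gamma)$ be the first. By F2, $\dist(y,a_\gamma)\le\delta$, and so
$\dist(b_\gamma,B)>\delta$. Let $\gamma^+$ be the shortest segment that starts at $b_\gamma$ and has
length at least $\delta$.
\end{itemize}
Here `shortest' means having the fewest arcs. Every tail $v$ of an arc of $\gamma^-$ lies in $U_1$ and has
$\dist(v,a_\gamma)\le3\delta$. Every tail $v$ of an arc of $\gamma^+$ lies in $M\setminus U_1$ and has
$\dist(b_\gamma,v)\le\delta$.

Apply Lemma~\ref{lem:separate} to the arcs $(a_\gamma,b_\gamma)$, with $\nu$ proportional to the path
weights. This gives families $\mathcal A$ and $\mathcal B$, each carrying value at least $F/32$. Let $A'$
be the set of tails of arcs of the segments $\gamma^+$ with $\gamma\in\mathcal A$, and let $B'$ be the set
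of tails of arcs of the segments $\gamma^-$ with $\gamma\in\mathcal B$. The segments have length at least
$\delta$ and the flow respects the capacities, so
\[
w(A')\ge\delta F/32\qquad\text{and}\qquad w(B')\ge\delta F/32 .
\]
By the triangle inequality, $\dist(A',B')>2m-4\delta\ge m$. The flow belonging to the last cut,
$U_2=\Cut_M(A',B')$, is therefore a $(j+1)$-flow as well.

Consider the parts $U_2\setminus U_1\supseteq A'$ and $U_1\setminus U_2\supseteq B'$. Both are non-empty.
Since $U_1$ and $U_2$ are up-sets of $M$, there are no comparabilities between them. By
\eqref{eq:superadditive}, one of them, say $P$, has $\mu(P)\le\mu(S)/2$. As $\mu(S)\ge1$, the gain
\eqref{eq:gain} is at least $(\delta F/32)\ln(4/3)$. If the stage succeeds, the cost is at most
$4\cdot3F/2=6F$, and $192/\ln(4/3)<700$.

No step evaluates $\mu$; we need not know which of the two parts is $P$. This proves
Lemma~\ref{lem:split}, and with it Theorem~\ref{thm:rounding}. \qed

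\section{Approximating order preserving cuts}\label{sec:cuts}

To apply Theorem~\ref{thm:rounding}, we need a cheap partition into groups. We provide one for posets of
small width and one for capacities supported on a tree, and then reduce hierarchical capacities to trees.

\subsection{Forming the groups}

\begin{lemma}\label{lem:groups}
Let $\ell$ be a fractional partition of a poset $(V,<)$ of width $\omega$, and let $0<\delta<1$. We can
find in polynomial time a partition $\mathcal G$ into groups of $\ell$-diameter at most $\delta$ with
$c(\mathcal G)\le(8/\delta)\ln(\omega+1)\vol(\ell)$. If the pairs of positive capacity are edges of a tree
on $V$, we can achieve $c(\mathcal G)\le(2/\delta)\vol(\ell)$.
\end{lemma}

\begin{proof}
Let $w(x)=\sum_yc(x,y)\ell(x,y)$. Let $Z$ be the set of vertices not yet grouped, and choose $z\in Z$ of
maximum weight. Put $B_r=\{x\in Z:\ell(z,x)\le r\}$, and let $\partial(r)$ be the capacity between $B_r$
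and $Z\setminus B_r$. Comparable elements are at $\ell$-distance at least $1$, so $B_{\delta/2}$ is an
antichain and has weight at most $\omega w(z)$. The function $g(r)=w(z)+\int_0^r\partial(\xi)\,d\xi$
satisfies
\[
g(r)\le w(z)+w(B_r)\le2w(B_r)\qquad\text{and}\qquad g(\delta/2)\le(\omega+1)g(0).
\]
If $w(z)>0$, it follows that some $r\le\delta/2$ has $g'(r)\le(2/\delta)\ln(\omega+1)g(r)$, and hence
$\partial(r)\le(4/\delta)\ln(\omega+1)w(B_r)$. If $w(z)=0$, all weights in $Z$ vanish, and the last
inequality holds for $r=0$. Make $B_r$ a group and repeat. Summing, and using $w(V)=2\vol(\ell)$, gives the
first claim.

For the second, root the tree and let $h(v)$ be the $\ell$-length of the path from the root to $v$. Choose
$\sigma$ uniformly in $[0,1)$, and delete the edges whose ends have different values of
$\lfloor2h/\delta+\sigma\rfloor$. The components have diameter at most $\delta$, and an edge $\{x,y\}$ is
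deleted with probability at most $2\ell(x,y)/\delta$. There are $O(|V|)$ different outcomes, and we take
the best.
\end{proof}

\begin{theorem}\label{thm:cut}
The order preserving cut problem has a deterministic polynomial time algorithm with ratio
$O(\log^3\omega)$. If the pairs of positive capacity are edges of a tree, the ratio is $O(\log^3\mu)$.
\end{theorem}

\begin{proof}
Compute a fractional partition of minimum volume. For each $k=2,\dots,|V|$, apply
Lemma~\ref{lem:groups} and Theorem~\ref{thm:rounding} with the parameters \eqref{eq:parameters}. A run
with $k<\mu$ is abandoned as soon as an object promised in Section~\ref{sec:rounding} is not found. Return
the cheapest regular partition obtained. The run with $k=\max\{2,\omega\}$ proves the first claim, and the
run with $k=\max\{2,\mu\}$ the second.
\end{proof}

Two special cases are of independent interest. In both, $O(\cdot)$ hides an absolute constant.

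\begin{corollary}\label{cor:trace}
Given $r$ sequences and non-negative weights on pairs of their positions, the least total weight of pairs
that a multiple alignment fails to place in a common column can be approximated within $O(\log^3r)$ in
polynomial time.
\end{corollary}

\begin{proof}
The positions form $r$ disjoint chains, a poset of width $r$. Its regular partitions are exactly the
partitions into columns of multiple alignments.
\end{proof}

\begin{corollary}\label{cor:fvs}
On digraphs whose adjacency matrix has no permutation submatrix of order $k+1$, minimum weight feedback
vertex set can be approximated within $O(\log^3k)$ in polynomial time.
\end{corollary}

\begin{proof}
For each vertex $v$ take two elements $x_v,y_v$, and let $c(x_v,y_v)$ be the weight of $v$. All other
capacities are zero. Let $x_u<y_v$ when $(u,v)$ is an arc. Then $\mu\le k$, and the positive capacities
form a matching, which extends to a tree. Any regular partition can be refined, at no cost, so that its
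only non-singleton blocks are pairs $\{x_v,y_v\}$. Such a partition is regular if and only if the vertices
whose pairs it separates meet every cycle.
\end{proof}

\subsection{Hierarchical capacities}

A family of sets is \deft{laminar} if any two members are disjoint or nested. Capacities $c$ on $X$ are
\deft{hierarchical} if we are given a laminar family $\mathcal C$ and numbers $\lambda_A\ge0$ such that
\[
c(x,y)=\sum_{A\in\mathcal C,\ x,y\in A}\lambda_A .
\]
We may assume that $\mathcal C$ contains $X$ and all singletons. Then $\mathcal C$ is the vertex set of a
rooted tree with fewer than $2n$ nodes, whose leaves we identify with $X$. Order the leaves as in $X$, and
make the inner nodes incomparable to everything. This does not change $\mu$, and a partition of
$\mathcal C$ is regular if and only if its restriction to $X$ is. Give the edge between $C$ and its parent
the capacity
\[
\hat c(C)=|C|\sum_{A\supsetneq C}\lambda_A|A| .
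\]

\begin{lemma}\label{lem:tree}
If a partition $\hat Q$ of $\mathcal C$ restricts to the partition $Q$ of $X$, then
$c(Q)\le\hat c(\hat Q)$. Conversely, every partition $Q$ of $X$ is the restriction of some $\hat Q$ with
$\hat c(\hat Q)\le12\,c(Q)$.
\end{lemma}

\begin{proof}
If two leaves are separated, so are the ends of some edge on the path between them. The pairs whose path
uses the edge above $C$ have total capacity $\sum_{A\supsetneq C}\lambda_A|C|\,|A\setminus C|\le\hat c(C)$.
This proves the first claim.

For the converse, label the nodes by blocks of $Q$, from the root down. The root gets a largest block. Any
other node $C$ gets the block $B$ if $|C\cap B|\ge\frac34|C|$, and inherits the label of its parent if there
is no such block. Each leaf gets its own block, so the labels define an extension $\hat Q$ of $Q$. Call a
node a \deft{switch} if its label differs from that of its parent. At least three quarters of a switch lies
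in its label.

Suppose that $A$ has label $B$. The maximal switches strictly below $A$ are disjoint and have labels other
than $B$, so their total size is at most $\frac43|A\setminus B|$. If $A$ is itself a switch, this is at most
$|A|/3$. By induction, the switches at or below a switch $C$ have total size at most $\frac32|C|$.

Now let $A$ be any node, let $B$ be a block with the largest intersection with $A$, and put
$e_A=|A\setminus B|$. If $A$ has label $B$, the switches strictly below $A$ have total size at most
$\frac32\cdot\frac43e_A=2e_A$. If not, then $e_A>|A|/4$, and their total size is at most
$\frac32|A|<6e_A$. Each element of $A$ is separated from at least $e_A$ others in $A$, so $Q$ separates at
least $|A|e_A/2$ pairs within $A$. Hence
\[
\hat c(\hat Q)=\sum_A\lambda_A|A|\sum_{\text{switches }C\subsetneq A}|C|
\ \le\ 6\sum_A\lambda_A|A|e_A\ \le\ 12\,c(Q). \qedhere
\]
\end{proof}

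\begin{theorem}\label{thm:laminar}
Suppose that minimum weight feedback arc set has a polynomial time algorithm with ratio $\alpha(N)$ on
digraphs with at most $N$ vertices. For hierarchical capacities, the order preserving cut problem then has a
polynomial time algorithm with ratio $O(\min\{\log^3\mu,\ \alpha(4n)\})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tree}, it suffices to solve the problem on the tree. Theorem~\ref{thm:cut} gives the first
bound. For the second, build a digraph with two vertices $C^\uparrow$ and $C^\downarrow$ for each node $C$.
If $A$ is the parent of $C$, add arcs $C^\uparrow\to A^\uparrow$ and $A^\downarrow\to C^\downarrow$ of weight
$\hat c(C)$. Add arcs of prohibitive weight $C^\uparrow\to C^\downarrow$ for all $C$, and
$x^\downarrow\to y^\uparrow$ for all $x<y$.

Delete a set $E'$ of tree edges together with both copies of each. There remains a path from $y^\uparrow$ to
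$x^\downarrow$ avoiding the arcs that come from the order exactly when $x$ and $y$ remain connected in the
tree. Every cycle uses an arc that comes from the order. So the digraph becomes acyclic exactly when the
components of the forest have no cyclic fence. Thus a regular partition gives a feedback arc set of at most
twice its cost. Conversely, a feedback arc set gives a regular partition of at most its weight, by taking
for $E'$ the edges with at least one deleted copy.
\end{proof}

\section{Fitting order preserving ultrametrics}\label{sec:fitting}

We now return to hierarchies. The order constrains only the top partition, so once the diameter is known,
choosing that partition is an order preserving cut problem. For a dissimilarity $v$ and a number $K>0$,
define
\[
c_K(x,y)=\varphi\big(K-v(x,y)\big),\qquad e_K=\sum_{\{x,y\}}\varphi\big(v(x,y)-K\big).
\]

\begin{lemma}\label{lem:level}
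For every ultrametric $u^*$, some positive value $K$ of $v$ satisfies
\[
c_K(\Top(u^*))+e_K\le2^p\err(u^*,v).
\]
\end{lemma}

\begin{proof}
Let $K^*=\diam u^*$, and let $K$ be a positive value of $v$ nearest to $K^*$. For every pair we then have
$|v-K|\le|v-K^*|+|K^*-K|\le2|v-K^*|$. A pair contributes to the left hand side in one of two ways, and in
both it contributes $\varphi(|v-K|)$. Either it is separated by $\Top(u^*)$ and has $v<K$, in which case
$u^*=K^*$. Or it has $v>K$, in which case the choice of $K$ gives $v>K^*\ge u^*$. In both cases
$|v-K|\le2|v-K^*|\le2|v-u^*|$.
\end{proof}

Given a regular partition $Q$, a number $K>0$ and an ultrametric $u_B$ on each block $B$, we \deft{glue at
level $K$} by setting $u=\min\{u_B,K\}$ within each block $B$ and $u=K$ between blocks. This is an
ultrametric. If $Q$ has at least two blocks, then $\Top(u)$ refines $Q$, and if $Q=\{X\}$, the order is
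empty. So $u$ is order preserving.

\begin{theorem}\label{thm:main}
Order preserving fitting has polynomial time algorithms with the following ratios.
\begin{enumerate}
\item For $p\in\{0,1\}$, the ratio $O(\min\{\log^3\mu,\ \log n\log\log n\})$.
\item For $1\le p<\infty$, the ratio $O(\log^{3/p}\omega)$.
\item For every $p\in\{0\}\cup[1,\infty)$, the ratio
$O\big(\beta\min\{\log^3\mu,\ \alpha(4n)\}^{1/\bar p}\big)$, given polynomial time algorithms with ratio
$\beta$ for fitting without an order and ratio $\alpha$ for minimum weight feedback arc set.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u^*$ be any order preserving ultrametric. Both algorithms below try every positive value $K$ of a
dissimilarity $v$ and return the candidate closest to $d$. We analyse the value given by
Lemma~\ref{lem:level}.

We begin with the third statement. Ignoring the order, compute an ultrametric $v$ with
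$\norm{v-d}_p\le\beta\norm{u^*-d}_p$. The capacities $c_K$ are hierarchical. Indeed, let $\mathcal C$ be the
family of closed balls of $v$, let $A^+$ be the parent of $A$, and put
\[
\lambda_A=\varphi(K-\diam A)-\varphi(K-\diam A^+)\ge0,
\]
omitting the second term for $A=X$. The smallest ball containing $x$ and $y$ has diameter $v(x,y)$, so the
sum over the balls containing both telescopes to $c_K(x,y)$.

Let $Q$ be the partition given by Theorem~\ref{thm:laminar} for $c_K$, and let $\rho\ge1$ be the ratio of
that theorem. Glue the restrictions of $v$ to the blocks of $Q$ at level $K$. Since $\Top(u^*)$ is regular,
the result $u$ satisfies
\[
\err(u,v)=c_K(Q)+e_K\le\rho\big(c_K(\Top(u^*))+e_K\big)\le2^p\rho\,\err(u^*,v).
\]
Two applications of the triangle inequality give
\[
\norm{u-d}_p\le2\rho^{1/\bar p}\norm{u^*-v}_p+\norm{v-d}_p
\le\big(2\rho^{1/\bar p}(1+\beta)+\beta\big)\norm{u^*-d}_p .
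\]
This proves the third statement, and the first follows from K1 and K3.

For the second statement, take $v=d$. Let $Q$ be the partition given by Theorem~\ref{thm:cut} for $c_K$,
with ratio $\rho=O(\log^3\omega)$. Each block $B$ is an antichain, and so has at most $\omega$ elements. By
K2, we can fit an ultrametric $u_B$ to $d|_B$ with a ratio $\beta$ satisfying
$\beta^p=O(\log\omega\log\log\omega)$. Glue the $u_B$ at level $K$ to obtain $u$.

A pair separated by $Q$ contributes $\varphi(K-d)+\varphi(d-K)$ to $\err(u,d)$. A pair within a block $B$
contributes at most $\varphi(|u_B-d|)+\varphi(d-K)$. The restriction of $u^*$ to each block is an
ultrametric, so
\[
\err(u,d)\le c_K(Q)+e_K+\sum_{B\in Q}\err(u_B,d|_B)\le(2^p\rho+\beta^p)\err(u^*,d).
\]
Taking $p$-th roots completes the proof.
\end{proof}

\section{Hardness and classification}\label{sec:hardness}

It remains to show that the dependence on $\mu$ cannot be removed. Hardness appears already on the simplest
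posets with large $\mu$.

\begin{theorem}\label{thm:hard}
Given a loopless digraph $D$ with arc set $E\ne\emptyset$, we can construct in polynomial time an instance
of order preserving fitting with the following properties. The poset is a disjoint union of $|E|$
two-element chains and some isolated elements, and $d$ takes only the values $1$ and $2$ on distinct pairs.
A solution with ratio $\rho$ yields, in polynomial time, a feedback arc set of $D$ with ratio
$2^{p+1}\rho^{\bar p}$.
\end{theorem}

\begin{proof}
Put $N=2|E|$, and give each vertex $i$ of $D$ its own set $X_i$ of $N$ elements. For each arc $e=(i,j)$,
choose previously unused elements $x_e\in X_i$ and $y_e\in X_j$, and let $x_e<y_e$. There are no other
comparabilities. Let $d=1$ within each $X_i$, and $d=2$ between different sets.

Let $E'$ be a feedback arc set. Make each $x_e$ with $e\in E'$ a singleton block, and let the rest of each
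$X_i$ be one block. Listing the singletons first, and the other blocks in a topological order of $D-E'$,
shows that the partition is regular. The ultrametric that is $1$ within blocks and $2$ between them has
$\err\le N|E'|$.

It now suffices to turn any order preserving $u$ into a feedback arc set of size at most
$2^{p+1}\err(u,d)/N$. If $\diam u<3/2$, each of the at least $N^2$ pairs with $d=2$ contributes at least
$2^{-p}$ to the error, and we may take all of $E$.

Otherwise, each pair within a set $X_i$ that is separated by $\Top(u)$ contributes at least $2^{-p}$. Let
$B_i$ be a block of $\Top(u)$ with the largest intersection with $X_i$, and put $n_i=|X_i\setminus B_i|$. At
least $Nn_i/2$ pairs in $X_i$ are separated, so $\sum_in_i\le2^{p+1}\err(u,d)/N$. Delete the arcs $e=(i,j)$
with $x_e\notin B_i$ or $y_e\notin B_j$. There are at most $\sum_in_i$ of them. A remaining cycle would give
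a cyclic fence in $\Top(u)$, so there is none.
\end{proof}

A class of posets is \deft{hereditary} if it is closed under isomorphism and under taking induced subposets.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal P$ be a hereditary class of strict posets, and let $p\in\{0,1\}$.
\begin{enumerate}
\item If $\mu$ is bounded on $\mathcal P$, order preserving fitting on $\mathcal P$ has a polynomial time
algorithm with constant ratio.
\item If $\mu$ is unbounded on $\mathcal P$, it has such an algorithm if and only if minimum feedback arc set
has one. In particular, under the Unique Games Conjecture, every constant ratio is NP-hard to achieve.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is contained in Theorem~\ref{thm:main}. If $\mu$ is unbounded, then $\mathcal P$ contains
every disjoint union of two-element chains, and hence every poset constructed in Theorem~\ref{thm:hard}. A
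constant ratio on $\mathcal P$ therefore gives one for feedback arc set, and K4 applies. The converse follows
from K1 and the third part of Theorem~\ref{thm:main}; for constant ratios, the weighted and unweighted
feedback arc set problems are equivalent by scaling, rounding and replacing arcs by parallel paths.
\end{proof}

A recent preprint \citep{OpenAI2026} shows that every constant ratio for directed feedback vertex set is
NP-hard. That problem reduces to feedback arc set with no loss \citep{Even1998}, so this result removes the
Unique Games Conjecture from Theorem~\ref{thm:dichotomy}.

\section{Summing up}\label{sec:summary}

For total error and for number of disagreements, order preserving hierarchical clustering on general posets
is as hard to approximate as feedback arc set, up to constant factors, and no harder. On a given poset, the
loss is polylogarithmic in the induced matching number, however many elements there are. This yields constant
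ratios for interval orders and, in every fixed $p$-norm with $p<\infty$, for any fixed number of time series.

\subsection{Future work topics}

\subsubsection{The exponent}
We do not know the best dependence on $\mu$. The instances of Theorem~\ref{thm:hard} have $\mu=|E|$, so a
ratio of $o(\log\mu\log\log\mu)$ would improve K3 for unweighted digraphs. Our three logarithms come from the
number of times $\mu$ can be halved, the distance $m$ in Lemma~\ref{lem:separate}, and the number of stages.
It is natural to ask whether they can be merged into $O(\log\mu\log\log\mu)$.

\subsubsection{Non-strict orders}
If comparable elements may be merged, refinements of an admissible partition need not be admissible. The order
then constrains every level of the hierarchy, and the reduction in Section~\ref{sec:fitting} no longer applies.

\end{document}
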